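\documentclass[a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathrm{S}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\yI}{\bm{y}_{\mathcal I}}
\newcommand{\nI}{\bm{\eta}_{\mathcal I}}
\newcommand{\eps}{\bm{\varepsilon}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Global Relative State Estimation over a Moving Platform\\ from Bearing and Inertial Measurements\\ without Excitation of the Platform Normal}
\author{Claude}
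\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the attitude, position and velocity of a UAV relative to a moving platform. The data are the readings of unbiased Inertial Measurement Units (IMUs) on the two vehicles, one bearing and, whenever it is visible, the normal to the platform. The cascade observer of Bouazza et al.\ is almost globally asymptotically stable if the bearing and the normal are both persistently exciting. We keep the excitation of the bearing and replace that of the normal by a weaker geometric condition, which can hold with a constant normal or with no normal measurement at all. A Riccati filter followed by a convex gradient flow on the second moments of the attitude then converges uniformly, globally and exponentially for all positive gains, and tolerates small measurement errors. We assume that the angular velocities and the platform's acceleration are bounded, and that either the platform's velocity is bounded or its normal is seen regularly. Under these assumptions the two excitation conditions are also necessary for such convergence, for every observer whose corrections are bounded by its output error. For a UAV that escorts a level, circling platform on a concentric circle at constant height, they hold exactly when the UAV is on the inside of the turn.
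\end{abstract}

\noindent\textbf{Keywords:} Nonlinear observers, Relative navigation, Bearing measurements, Persistent excitation, Convex relaxation, UAVs.

\section{Introduction}

An Unmanned Aerial Vehicle (UAV) that is to land on a ship or a ground vehicle must know its pose and velocity relative to the deck. A camera on the UAV and an IMU on each vehicle can provide this information without external infrastructure. The local observability of such dual-IMU systems is studied in \cite{lai}. Martinelli, Oliva and Mourrain \cite{martinelli19} reduce the batch problem to linear equations and three quadratic ones, and it is known that even a static scene can leave two distinct visual-inertial solutions \cite{martinelli14}. For robots with odometry and mutual bearings, there are semidefinite \cite{wang} and closed-form \cite{de} batch estimators, together with descriptions of degenerate motions.

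Recursive estimators with non-local guarantees are recent. Bouazza, Melis, Berkane, Mahony and Hamel \cite{bouazza} estimate the relative attitude from the platform normal and pass it to a bearing-based Riccati observer. Their Theorem~1 gives almost global asymptotic and local exponential stability when the bearing and the normal are persistently exciting. The deck must therefore keep rolling or pitching, and it must be close enough for its normal to be resolved. For a constant normal, they give only a local result. Melis, Bouazza, Berkane and Hamel \cite{melis} dispense with the normal by embedding the state in $\R^{15}$, in the manner of \cite{batista}. Their ambient estimate converges globally and exponentially if the resulting linear system is uniformly observable, a property for which general criteria are developed in \cite{berkane}. The embedding, however, forgets that the attitude is a rotation and that the range is positive. Neither global result applies to a UAV that hovers over the center of the circle followed by a level platform.

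In this paper we determine the motions along which uniform global exponential estimation is possible, and give one observer that achieves it along all of them. We keep the boundedness assumptions of \cite[Theorem~1]{bouazza}, and suppose either that the platform's velocity is bounded or that its normal is seen regularly. Besides excitation of the bearing, a single condition is needed. For a level platform with bounded velocity it says, roughly, that no rotated copy of the platform's horizontal track stays on the line of sight, unless the false solution that it generates has negative range. Theorem~\ref{thm:main} shows that these two conditions are sufficient for our observer, whatever its gains, and necessary for every observer whose corrections are bounded by its output error (Definition~\ref{def:driven}). They are strictly weaker than the hypotheses of \cite[Theorem~1]{bouazza} and than those of the bearing result in \cite{melis}.

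Several ingredients are borrowed. Running a linear filter for all values of an unknown parameter at once goes back to Friedland \cite{friedland} and Zhang \cite{zhang}. Lifting to second moments is standard in polynomial optimization \cite{lasserre}, and the usefulness of all the quadratic equations of $\SO(3)$ is known in registration \cite{briales}. The product of a linear inequality with a ball constraint is used by Sturm and Zhang \cite{sturm}. Our contribution is the excitation condition, and the proof that these constraints lose no information in the present problem, uniformly in time. The reason is that gravity, or the normal, forces all invisible attitude errors to share one axis.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:problem} states the problem and the excitation conditions. Section~\ref{sec:design} contains the observer and the main theorem. Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} closes with open questions. The lemmas are proved in the Appendix.

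\section{Preliminary Material}\label{sec:prelim}
\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\|\cdot\|_{t,\tau}$ for the $L^2$ norm on $[t,t+\tau]$. The operator $\vect$ stacks the columns of a matrix, $[F,Z]=FZ-ZF$, and $\bm u^\times\bm v=\bm u\times\bm v$. The coordinates of $\R^{10}$ are numbered from $0$ to $9$, and $\bm e_0$ is its first basis vector. The vector $\bm e_3\in\R^3$ is $(0,0,1)$. For $s\in\R$, let $[s]_-=\max(0,-s)$. For a symmetric matrix $Z$, the matrix $Z_-\succeq0$ is obtained by applying $[\cdot]_-$ to the eigenvalues, so that $\|Z_-\|$ is the distance from $Z$ to the positive semidefinite cone.

For $\bm u$ on the unit sphere $\Sp^2$ and $\phi\in\R$, let $\pi_{\bm u}=I_3-\bm u\bm u^\top$ and
\[
U_{\bm u,\phi}:=\exp(\phi\bm u^\times)\pi_{\bm u}=\cos\phi\,\pi_{\bm u}+\sin\phi\,\bm u^\times .
\]
This matrix annihilates $\bm u$ and acts on $\bm u^\perp\cong\mathbb C$ as multiplication by $e^{i\phi}$. Since $1-2\cos\phi\,e^{i\phi}=-e^{2i\phi}$,
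\begin{equation}\label{eq:chord}
I_3-2\cos\phi\,U_{\bm u,\phi}=\exp\big((2\phi+\pi)\bm u^\times\big),
\end{equation}
and every element of $\SO(3)$ has this form.

A \emph{curve} is an $\R^3$-valued function with a locally Lipschitz derivative. Differential equations hold almost everywhere. The letter $c$ denotes a positive constant that may change from line to line. Like the constants in $O(\cdot)$, it may depend on the motion and the gains, but not on time, on the initialization of the estimate, or on the measurement errors.

\subsection{Stability and Observability Definitions}

A pair $(A(t),C(t))$ is \emph{uniformly observable} if there are $\tau,c>0$ such that $\|\bm z(t)\|\le c\|C\bm z\|_{t,\tau}$ for all $t\ge0$ and all solutions of $\dot{\bm z}=A\bm z$.

Now let $\bm z(t)$ be the true trajectory of a nonlinear system with known inputs. Any solution $\bm z'$ with the same inputs is called a \emph{candidate}. Its disagreement with the measured outputs is given by a \emph{misfit} $\mathcal M(t,\bm z')\ge0$. An observer takes a starting time $t_0\ge0$ and an initial guess $\hat{\bm z}_0$, and causally produces an estimate $\hat{\bm z}(t)$ for $t\ge t_0$.

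\begin{definition}[Uniform global exponential convergence]
An observer is \emph{uniformly globally exponentially convergent (UGEC)} along $\bm z$ if there are $c,\alpha>0$ such that
$\|\hat{\bm z}(t)-\bm z(t)\|\le ce^{-\alpha(t-t_0)}\|\hat{\bm z}_0-\bm z(t_0)\|$
for all $t\ge t_0\ge0$ and all $\hat{\bm z}_0$.
\end{definition}

\begin{definition}[Innovation-driven observer]\label{def:driven}
An observer is \emph{innovation-driven} if for every $\tau>0$ there is $L_\tau$ such that, for all $t_0$ and $\hat{\bm z}_0$, the candidate with $\bm z'(t_0)=\hat{\bm z}_0$ satisfies
\[
\|\hat{\bm z}(t_0+\tau)-\bm z'(t_0+\tau)\|\le L_\tau\|\mathcal M(\cdot,\bm z')\|_{t_0,\tau}.
\]
\end{definition}

Such an observer moves away from its initial guess only in proportion to the evidence against it. If the dynamics and the misfit are uniformly Lipschitz in the state, Gronwall's inequality gives this property for any copy of the dynamics with a correction bounded by a multiple of $\mathcal M(t,\hat{\bm z})$. The cascade of \cite{bouazza} is an example.

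\section{Problem description}\label{sec:problem}

We use the model of \cite{bouazza}. The UAV ($B$) and the platform ($T$) have attitudes $Q_j\in\SO(3)$, inertial positions $\bm p_j$ and inertial velocities $\bm v_j$, with
\[
\dot Q_j=Q_j\bm\omega_j^\times,\qquad \dot{\bm p}_j=\bm v_j,\qquad \dot{\bm v}_j=Q_j\bm a_j+g\bm e_3,\qquad j\in\{B,T\}.
\]
Here $g>0$, and the IMUs measure $\bm\omega_j$ and $\bm a_j$. Let $\bm p=\bm p_B-\bm p_T$. The relative state consists of $R=Q_T^\top Q_B$ and $\bm x=(\bm\xi,\bm v)=(Q_B^\top\bm p,\,Q_B^\top\dot{\bm p})$, and it obeys
\begin{equation}\label{eq:dyn}
\dot R=R\bm\omega_B^\times-\bm\omega_T^\times R,\qquad
\dot{\bm\xi}=-\bm\omega_B^\times\bm\xi+\bm v,\qquad
\dot{\bm v}=-\bm\omega_B^\times\bm v+\bm a_B-R^\top\bm a_T .
\end{equation}
The camera supplies two measurements.
\begin{enumerate}
\item \textbf{Bearing:} the unit vector $\bm y=\bm\xi/r$, where the range $r=\|\bm\xi\|$ is unknown.
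\item \textbf{Normal, when visible:} the unit vector $\bm\eta=R^\top\bm e_3$, at the times when a known measurable indicator $\chi(t)\in\{0,1\}$ equals $1$.
\end{enumerate}
The setting of \cite{bouazza} is $\chi\equiv1$, and the bearing setting of \cite{melis} is $\chi\equiv0$. The misfit of a state $(R',\bm x')$ is defined by
\[
\mathcal M^2=\|\pi_{\bm y}\bm\xi'\|^2+[\bm y^\top\bm\xi']_-^2+\chi\|R'^\top\bm e_3-\bm\eta\|^2 .
\]
The first two terms form the squared distance from $\bm\xi'$ to the measured half-line.

\begin{assumption}\label{as:bounded}
The IMU signals are measurable, $\bm\omega_B$, $\bm\omega_T$ and $\bm a_T$ are bounded, $\bm a_B$ is locally bounded, and $r(t)>0$ for all $t\ge0$.
\end{assumption}

\begin{assumption}\label{as:axis}
At least one of the following holds: (a) $\bm v_T$ is bounded; (b) there are $\delta,\mu>0$ such that $\int_t^{t+\delta}\chi\,ds\ge\mu$ for all $t\ge0$. We set $\mathcal U=\{\bm e_3\}$ if (a) holds, and $\mathcal U=\Sp^2$ otherwise.
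\end{assumption}

Both assumptions hold in the setting of \cite[Theorem~1]{bouazza}. The range is allowed to tend to zero.

The excitation conditions involve the inertial bearing $\yI=Q_B\bm y$, the inertial normal $\nI=Q_T\bm e_3$, and the platform's specific acceleration $\bm f=Q_T\bm a_T=\dot{\bm v}_T-g\bm e_3$. The observer uses none of these. The first condition is the one imposed on the bearing in \cite{bouazza}: there are $\delta,\mu>0$ such that
\begin{equation}\label{eq:PE}
\int_t^{t+\delta}\pi_{\yI}\,ds\succeq\mu I_3\qquad\text{for all }t\ge0 .
\end{equation}
The second replaces the excitation of the normal: there are $\delta,\mu>0$ such that, for all $t\ge0$, $\bm u\in\mathcal U$, $\phi\in\R$ and all curves $\bm\gamma$ with $\ddot{\bm\gamma}=U_{\bm u,\phi}\bm f$,
\begin{equation}\label{eq:E}
\int_t^{t+\delta}\Big(\chi\|\pi_{\bm u}\nI\|^2+\|\pi_{\yI}\bm\gamma\|^2+\big[r+2\cos\phi\;\yI^\top\bm\gamma\big]_-^2\Big)ds\ge\mu .
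\end{equation}
When $\bm v_T$ is bounded, these curves are
$\bm\gamma(s)=\exp(\phi\bm e_3^\times)\pi_{\bm e_3}\bm p_T(s)+\bm c_0+s\bm c_1$ with $\bm c_0,\bm c_1\in\R^3$.
They are the rotated copies of the platform's horizontal track, up to a uniform motion. The three terms in \eqref{eq:E} measure the observed tilt of the deck, the distance from the copy to the line of sight, and the negative part of the range of the false solution $\bm p+2\cos\phi\,\bm\gamma$.

\section{Cascade observer design}\label{sec:design}

We reverse the order of the cascade in \cite{bouazza}. The first stage computes position and velocity as affine functions of the still unknown attitude. The second stage finds the attitude.

Let $\bm\theta(R')=(1,\vect R')\in\R^{10}$, and write $\bm\theta=\bm\theta(R)$. Define matrices $F,B,H$ by their action on $\bm\vartheta=(\vartheta_0,\vect M)$, where $M\in\R^{3\times3}$:
\[
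F\bm\vartheta=\big(0,\vect(M\bm\omega_B^\times-\bm\omega_T^\times M)\big),\quad
B\bm\vartheta=\big(0_{3,1},\,\vartheta_0\bm a_B-M^\top\bm a_T\big),\quad
H\bm\vartheta=\chi\,(M^\top\bm e_3-\vartheta_0\bm\eta).
\]
The matrix $F$ is skew-symmetric, and its first row is zero. With
\[
A=\begin{bmatrix}-\bm\omega_B^\times&I_3\\0_{3,3}&-\bm\omega_B^\times\end{bmatrix},\qquad
C=\begin{bmatrix}\pi_{\bm y}&0_{3,3}\end{bmatrix},\qquad
\bm\nu=\begin{bmatrix}\bm y\\0_{3,1}\end{bmatrix},
\]
the model reads
\begin{equation}\label{eq:lin}
\dot{\bm\theta}=F\bm\theta,\qquad \dot{\bm x}=A\bm x+B\bm\theta,\qquad C\bm x=0,\qquad H\bm\theta=0,\qquad \bm\nu^\top\bm x=r>0 .
\end{equation}

We treat measurement errors from the start. The data have \emph{error level} $\Delta\in[0,1]$ if the observer receives measurable signals that differ from $\bm\omega_T,\bm a_B,\bm a_T,\bm\eta$ by at most $\Delta$, and from $\bm\omega_B,\bm y$ by at most $\Delta/(1+\|\bm x\|)$, the received bearing being a unit vector. A subscript $m$ marks the quantities built from the received signals. By \eqref{eq:lin},
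\begin{equation}\label{eq:noise}
\|(A_m-A)\bm x\|+\|C_m\bm x\|+|\bm\nu_m^\top\bm x-r|\le c\Delta .
\end{equation}
The two definitions of Section~\ref{sec:prelim} refer to exact data, that is, to $\Delta=0$.

\subsection{Relative position and velocity observer}

Choose $\lambda>0$ and a $6\times6$ matrix $P_0\succ0$. Given a guess $(\hat R_0,\hat{\bm x}_0)\in\SO(3)\times\R^6$, define $P$ and $N\in\R^{6\times10}$ by
\begin{equation}\label{eq:stage1}
\begin{aligned}
\dot P&=A_mP+PA_m^\top-PC_m^\top C_mP+\lambda P, & P(t_0)&=P_0,\\
\dot N&=(A_m-KC_m)N-NF_m+B_m, & N(t_0)&=\hat{\bm x}_0\bm e_0^\top,
\end{aligned}
\end{equation}
where $K=PC_m^\top$. For any attitude $R'$ propagated with the gyroscopes, $N\bm\theta(R')$ is the estimate that a Riccati observer would produce if it were given $R'$. Let $N_1$ consist of the last nine columns of $N$, and let $\eps=N\bm\theta-\bm x$ be the error that corresponds to the true attitude. The next lemma collects standard facts (compare \cite{hamel} and \cite[Lemma~2]{bouazza}) in the form that we need.

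\begin{lemma}\label{lem:riccati}
Suppose that Assumption~\ref{as:bounded} and \eqref{eq:PE} hold. There is $\tau_0>0$ such that every curve $\bm d$ satisfies
\begin{equation}\label{eq:uo}
\|\bm d(t)\|+\|\dot{\bm d}(t)\|\le c\Big(\|\pi_{\yI}\bm d\|_{t,\tau_0}+\esssup_{[t,t+\tau_0]}\|\ddot{\bm d}\|\Big),\qquad t\ge0 .
\end{equation}
Moreover, there is $\Delta_0\in(0,1]$ such that, for $\Delta\le\Delta_0$ and $t\ge t_0$,
\begin{equation}\label{eq:eps}
\|K\|+\|N_1\|\le c,\qquad \|\eps(t)\|\le ce^{-\lambda(t-t_0)/2}\|\hat{\bm x}_0-\bm x(t_0)\|+c\Delta .
\end{equation}
\end{lemma}

If $\bm a_B$ is bounded, then \eqref{eq:uo} with $\bm d=\bm p$ shows that $\bm x$ is bounded. The factor $1+\|\bm x\|$ in the error level is then immaterial.

\subsection{Attitude observer}

We estimate the matrix $Z=\bm\theta\bm\theta^\top$, which satisfies $\dot Z=[F,Z]$. Let $\mathcal Z$ be the affine hull of $\{\bm\theta(R')\bm\theta(R')^\top:R'\in\SO(3)\}$. Its elements are symmetric, with trace $4$ and upper left entry $1$. Let $\Pi$ be the constant orthogonal projector of $\R^{10\times10}$ onto the linear space parallel to $\mathcal Z$. Every $\bm\theta(R')$ lies on the boundary of the convex cone
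\[
\mathcal L=\{(\vartheta_0,\bar{\bm\vartheta})\in\R\times\R^9:\ \|\bar{\bm\vartheta}\|\le\sqrt3\,\vartheta_0\}.
\]
Put $\bm\rho=N^\top\bm\nu_m$ and $\bar{\bm\rho}=\bm\rho/(1+\|\bm\rho\|)$. If $\eps=0$ and $\Delta=0$, then $CNZ=0$, $HZ=0$ and $Z\bm\rho=r\bm\theta\in\mathcal L$. We therefore introduce on $\mathcal Z$ the convex cost
\[
J_t(Y)=\tfrac12\Big(\|C_mNY\|^2+\|H_mY\|^2+\dist(Y\bar{\bm\rho},\mathcal L)^2+\|Y_-\|^2\Big).
\]
Its gradient is
\begin{equation}\label{eq:grad}
\nabla J_t(Y)=\Pi\Big((N^\top C_m^\top C_mN+H_m^\top H_m)Y+\big(Y\bar{\bm\rho}-\mathrm{proj}_{\mathcal L}(Y\bar{\bm\rho})\big)\bar{\bm\rho}^\top-Y_-\Big).
\end{equation}
It is globally Lipschitz in $Y$. The projection onto $\mathcal L$ has a closed form, and $Y_-$ requires one $10\times10$ eigendecomposition. For a gain $k>0$, the second stage is
\begin{equation}\label{eq:stage2}
\dot{\hat Z}=[F_m,\hat Z]-k\nabla J_t(\hat Z),\qquad \hat Z(t_0)=\bm\theta(\hat R_0)\bm\theta(\hat R_0)^\top .
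\end{equation}
Writing $\hat Z\bm e_0=(1,\vect\bar R)$, we take as estimates
\begin{equation}\label{eq:out}
\hat{\bm x}=N\hat Z\bm e_0,\qquad \hat R\in\arg\min_{R'\in\SO(3)}\|R'-\bar R\| .
\end{equation}

\begin{lemma}\label{lem:diss}
Under Assumption~\ref{as:bounded}, the solution of \eqref{eq:stage1} and \eqref{eq:stage2} exists for all $t\ge t_0$, and $\hat Z$ stays in $\mathcal Z$. With $\tilde Z=\hat Z-Z$,
\begin{align}
\tfrac{d}{dt}\|\tilde Z\|^2&\le-2kJ_t(\hat Z)+c(\|\eps\|+\Delta)^2+c\Delta\|\tilde Z\|,\label{eq:diss}\\
\|\hat Z\|&\le c\big(1+J_t(\hat Z)^{1/2}\big).\label{eq:coer}
\end{align}
Furthermore, the observer is innovation-driven.
\end{lemma}

This lemma needs no excitation. The difficulty is to show that a small cost forces a small error, although $\hat Z$ need not have rank one. Let $\bar B=B(I_{10}-\bm\theta\bm e_0^\top)$. This matrix does not involve $\bm a_B$, so it is bounded. For a candidate $(R',\bm x')$, the matrices $E=(\bm x'-\bm x)\bm\theta(R')^\top$ and $Z'=\bm\theta(R')\bm\theta(R')^\top$ solve the linear system
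\begin{equation}\label{eq:lift}
\dot E=AE-EF+\bar BZ',\qquad \dot Z'=[F,Z'],\qquad (E,Z')\in\R^{6\times10}\times\mathcal Z .
\end{equation}
To an arbitrary solution of \eqref{eq:lift} we attach the residual
\[
\mathcal R(E,Z')=\|CE\|+\|HZ'\|+\|Z'_-\|+\frac{\dist(E^\top\bm\nu+rZ'\bm e_0,\ \mathcal L)}{1+r}.
\]
It is Lipschitz in $(E,Z')$, uniformly in time. The following lemma is the core of the paper.

\begin{lemma}\label{lem:key}
Suppose that Assumptions~\ref{as:bounded} and~\ref{as:axis} and conditions \eqref{eq:PE} and \eqref{eq:E} hold. Then there are $\tau,c>0$ such that every solution of \eqref{eq:lift} satisfies
\[
\|Z'(t)-Z(t)\|\le c\,\|\mathcal R(E,Z')\|_{t,\tau}\qquad\text{for all }t\ge0 .
\]
\end{lemma}

\subsection{Cascade observer}

One more lemma provides the converse direction of the main result.

\begin{lemma}\label{lem:nec}
Under Assumption~\ref{as:bounded}, suppose that some innovation-driven observer is UGEC along the motion. Then \eqref{eq:PE} holds, and \eqref{eq:E} holds with $\mathcal U=\Sp^2$.
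\end{lemma}

\begin{theorem}\label{thm:main}
Let the motion satisfy Assumptions~\ref{as:bounded} and~\ref{as:axis}, and fix any $\lambda>0$, $k>0$ and $P_0\succ0$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] Conditions \eqref{eq:PE} and \eqref{eq:E} hold.
\item[(ii)] The observer \eqref{eq:stage1}, \eqref{eq:stage2}, \eqref{eq:out} is UGEC along the motion.
\item[(iii)] Some innovation-driven observer is UGEC along the motion.
\end{enumerate}
When they hold, there are $c,\alpha,\Delta_0>0$ such that, for every initial guess, every error level $\Delta\le\Delta_0$ and all $t\ge t_0\ge0$, the observer in (ii) satisfies
\begin{equation}\label{eq:iss}
\|\hat R(t)-R(t)\|+\|\hat{\bm x}(t)-\bm x(t)\|\le ce^{-\alpha(t-t_0)}\big(\|\hat R_0-R(t_0)\|+\|\hat{\bm x}_0-\bm x(t_0)\|\big)+c\Delta .
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:diss} gives (ii)$\Rightarrow$(iii), and Lemma~\ref{lem:nec} gives (iii)$\Rightarrow$(i). We assume (i) and prove \eqref{eq:iss}, which contains (ii).

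Take $\Delta_0$ from Lemma~\ref{lem:riccati} and $\tau$ from Lemma~\ref{lem:key}. Fix $t\ge t_0$, and on $[t,t+\tau]$ put
\[
z(s)=\|\tilde Z(s)\|,\qquad j(s)=J_s(\hat Z(s))^{1/2},\qquad b=\Delta+\sup_{[t,t+\tau]}\|\eps\| .
\]
By \eqref{eq:diss}, $\frac{d}{ds}(z^2+b^2)\le cb\,(z^2+b^2)^{1/2}$. Hence
\begin{equation}\label{eq:mono}
z(s')\le z(s)+cb\qquad\text{for }t\le s\le s'\le t+\tau .
\end{equation}
Integrating \eqref{eq:diss} and using \eqref{eq:mono}, we obtain
\begin{equation}\label{eq:energy}
z(t+\tau)^2+2k\|j\|_{t,\tau}^2\le\big(z(t)+cb\big)^2 .
\end{equation}
We claim that, for a constant $c_1$,
\begin{equation}\label{eq:claim}
z(t+\tau)^2\le c_1\big(\|j\|_{t,\tau}^2+b^2\big).
\end{equation}

If $b\ge1$, then \eqref{eq:coer} and \eqref{eq:mono} give $z(t+\tau)\le c(j(s)+b)$ for every $s$ in the window. Squaring and averaging over $s$ proves \eqref{eq:claim}.

Suppose that $b<1$. By \eqref{eq:eps}, the matrix
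$\bar N:=N-\bm x\bm e_0^\top=[\,\eps-N_1\vect R\ \ \ N_1\,]$
is bounded by $c$ on the window. By \eqref{eq:noise},
\[
C_mN=C\bar N+O(\Delta),\qquad \bm\rho=\bar N^\top\bm\nu+r\bm e_0+O(\Delta).
\]
In particular $C_mN$ is bounded and $1+\|\bm\rho\|\le c(1+r)$. Formula \eqref{eq:grad} then gives $\|\nabla J_s(\hat Z)\|\le cj$, and \eqref{eq:coer} gives $\Delta\|\hat Z\|\le c(j+b)$. Let $\hat E=\bar N\hat Z$. Comparing the terms of $\mathcal R$ with those of $J_s$, and using that $\mathcal L$ is a cone, we find
\begin{equation}\label{eq:res}
\mathcal R(\hat E,\hat Z)\le c(j+b).
\end{equation}
Next, \eqref{eq:lin}--\eqref{eq:stage1} and $\bm e_0^\top F_m=0$ give
$\dot{\bar N}=A\bar N-\bar NF+\bar B-KC_mN+O(\Delta)$. Since $\|KC_mN\hat Z\|\le cj$, it follows that
\[
\dot{\hat E}=A\hat E-\hat EF+\bar B\hat Z+O(j+b),\qquad \dot{\hat Z}=[F,\hat Z]+O(j+b).
\]
Let $(E,Z')$ be the solution of \eqref{eq:lift} that equals $(\hat E,\hat Z)$ at time $t$. The coefficients of \eqref{eq:lift} are bounded, so the two pairs differ by at most $c(\|j\|_{t,\tau}+b)$ on the window. By \eqref{eq:res}, $\|\mathcal R(E,Z')\|_{t,\tau}\le c(\|j\|_{t,\tau}+b)$. Lemma~\ref{lem:key} gives the same bound for $z(t)$, and \eqref{eq:mono} yields \eqref{eq:claim}.

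Combining \eqref{eq:energy} and \eqref{eq:claim} gives
\[
z(t+\tau)\le(1+2k/c_1)^{-1/2}z(t)+cb .
\]
We iterate this inequality, bound $b$ by \eqref{eq:eps}, and use \eqref{eq:mono} between the times $t_0+n\tau$. Since $z(t_0)\le4\|\hat R_0-R(t_0)\|$, this bounds $z(t)$ by the right-hand side of \eqref{eq:iss} for some $\alpha\in(0,\lambda/2)$. Finally, $\|\hat R-R\|\le2\|\bar R-R\|\le2z$ and $\hat{\bm x}-\bm x=\eps+N_1\vect(\bar R-R)$. Together with \eqref{eq:eps}, this proves \eqref{eq:iss}.
\end{proof}

The hypotheses of \cite[Theorem~1]{bouazza} fall under the first case of the next corollary. The second case includes a deck with a constant nonzero inclination whose normal is seen regularly.

\begin{corollary}\label{cor:normal}
Suppose that Assumption~\ref{as:bounded} and \eqref{eq:PE} hold. Then \eqref{eq:iss} holds in each of the following cases, where $\delta,\mu>0$ and the inequalities are required for all $t\ge0$:
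\begin{enumerate}
\item[(a)] $\int_t^{t+\delta}\chi\,\pi_{\nI}\,ds\succeq\mu I_3$;
\item[(b)] $\bm v_T$ is bounded and $\int_t^{t+\delta}\chi\|\bm e_3\times\nI\|^2ds\ge\mu$.
\end{enumerate}
\end{corollary}

\begin{proof}
Assumption~\ref{as:axis} holds in both cases. Since $\|\pi_{\bm u}\nI\|^2=\|\bm u\times\nI\|^2=\bm u^\top\pi_{\nI}\bm u$, the first term in \eqref{eq:E} already provides the lower bound.
\end{proof}

\begin{remark}\label{rem:melis}
In inertial coordinates, the uniform observability required in the bearing case of \cite{melis} reads
$\|X\|+\|\bm d(t)\|+\|\dot{\bm d}(t)\|\le c\|\pi_{\yI}\bm d\|_{t,\delta}$
for all $X\in\R^{3\times3}$ and all curves with $\ddot{\bm d}=X\bm f$. Taking $X=0$ gives \eqref{eq:PE}, and taking $X=U_{\bm u,\phi}$ gives \eqref{eq:E} through its second term. Assumption~\ref{as:axis} can then be dropped. Indeed, it is used only to find a common null vector of the space $\mathcal K$ in the proof of Lemma~\ref{lem:key}, and here $\mathcal K=\{0\}$.
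\end{remark}

\begin{remark}
The observer state evolves continuously in an affine space, so the obstruction of \cite{bhat} to global stability on $\SO(3)$ does not apply. The price is that the rounded estimate $\hat R$ may jump during the transient. Once $\|\bar R-R\|<1$, it is the polar factor of $\bar R$ and is continuous. The estimate $\hat{\bm x}$ is always continuous, and $\hat R$ is never fed back.
\end{remark}

\subsection{The excitation condition in image coordinates}

Condition \eqref{eq:E} simplifies when the UAV stays above the platform. Let $h=-\bm e_3^\top\bm p$ be its relative height, and identify the horizontal plane with $\mathbb C$. Let $q$ and $w$ be the horizontal parts of $\bm p_T$ and of $\bm p/h$. Up to sign, $w$ is the position of the platform in the image of a virtual downward camera with fixed heading.

\begin{lemma}\label{lem:image}
Suppose that Assumption~\ref{as:bounded} and \eqref{eq:PE} hold, that $\bm v_T$ is bounded, and that $\inf_t h/r>0$. Then \eqref{eq:E} holds if and only if there are $\delta,\mu>0$ such that, for all $t\ge0$ and all $\kappa,b_0,b_1\in\mathbb C$,
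\begin{equation}\label{eq:image}
\int_t^{t+\delta}\Big(\chi\|\bm e_3\times\nI\|^2+|q-\kappa w-b_0-b_1s|^2+[h+2\re\kappa]_-^2\Big)ds\ge\mu .
\end{equation}
\end{lemma}

On a given window, checking \eqref{eq:image} is a convex problem in six real variables. The condition can fail only if, on arbitrarily long windows, the platform's track is arbitrarily close to a rotated and scaled copy $\kappa w$ of its own image track, plus a uniform motion. The case $\kappa=0$ is the familiar loss of yaw over a level platform with constant horizontal velocity.

\section{Analytical Example}\label{sec:example}

We consider a family of motions for which the conditions can be decided exactly; no numerical simulations are reported. A level platform moves at constant altitude on the circle $q=\varrho e^{i\Omega t}$, with $\varrho>0$ and $\Omega\ne0$. The UAV flies at a constant height $h>0$ above it, with horizontal position $\beta e^{i\Omega t}$, where $\beta\in\mathbb C\setminus\{\varrho\}$. The angular velocities are bounded, and $\chi$ is arbitrary. The value $\beta=0$ corresponds to hovering. The bearing sweeps a cone, so \eqref{eq:PE} holds. (For $\beta=\varrho$ it is constant and \eqref{eq:PE} fails.)

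Here $w=(\beta-\varrho)e^{i\Omega t}/h$, and the first term in \eqref{eq:image} is zero. The functions $1$, $s$ and $e^{i\Omega s}$ are linearly independent. Hence the minimum of the integral over $b_0,b_1$ is
\[
c_\delta|\kappa-\kappa_*|^2+\delta\,[h+2\re\kappa]_-^2,\qquad \kappa_*=\frac{\varrho h}{\beta-\varrho},
\]
with $c_\delta>0$ independent of $t$. Its minimum over $\kappa$ is positive exactly when $h+2\re\kappa_*<0$. Now
\[
h+2\re\kappa_*=s_*h,\qquad s_*=\frac{|\beta|^2-\varrho^2}{|\beta-\varrho|^2}.
\]
Thus \emph{the equivalent statements of Theorem~\ref{thm:main} hold if and only if $|\beta|<\varrho$.}

\subsection{Results and discussion}

Write $\kappa_*=\sigma e^{-i\phi}$ with $\sigma>0$. The curve $\bm\gamma=\sigma\bm p/h$ lies on the line of sight and satisfies $\ddot{\bm\gamma}=U_{\bm e_3,\phi}\bm f$. By Remark~\ref{rem:melis}, the embedding of \cite{melis} is unobservable for every $\beta$. Adding the normal to its outputs does not help, because $U_{\bm e_3,\phi}\nI=0$. Since the normal is constant, \cite[Theorem~1]{bouazza} does not apply either. Theorem~\ref{thm:main} therefore covers strictly more motions than these two results.

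By \eqref{eq:chord}, there is a candidate $(R',\bm x')$ whose attitude differs from the true one by a rotation through $2\phi+\pi$ about the vertical, and whose inertial relative position is $\bm p+2\cos\phi\,\bm\gamma=s_*\bm p$. If $|\beta|>\varrho$ and $\re\beta\ne\varrho$, this is a second motion with exactly the same measurements, so no estimator of any kind can be right on both. For $\beta=2\varrho$, it places the platform on the opposite side of its circle, three times as far from the UAV.

If $|\beta|<\varrho$, this candidate has negative range, and the example shows why second moments are needed. For small $a>0$, the mixture $(1-a)(R,\bm x)+a(R',\bm x')$ solves \eqref{eq:dyn} and has positive range and zero misfit. Its attitude lies in the convex hull of $\SO(3)$, so no convex constraint on the attitude can reject it. For the corresponding mixture $Y$ of second moments, once the first stage has converged, $Y\bm\rho=r\big((1-a)\bm\theta+as_*\bm\theta(R')\big)$. This vector lies outside $\mathcal L$ for every $a\in(0,1]$.

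\section{Conclusion}\label{sec:conclusion}

Under Assumptions~\ref{as:bounded} and~\ref{as:axis}, conditions \eqref{eq:PE} and \eqref{eq:E} characterize the motions along which an innovation-driven observer can recover the relative state uniformly, globally and exponentially. A Riccati filter followed by a convex gradient flow does so along all of these motions, for arbitrary positive gains. The platform normal need not be excited. If the platform's velocity is bounded and \eqref{eq:E} holds with $\chi\equiv0$, it need not be measured.

The rate $\alpha$ comes from a compactness argument, and we have no explicit estimate for it. Small IMU biases are covered as measurement errors when $\bm a_B$ is bounded, but they are not estimated. The exact excitation condition for estimating them as well is left open.

\begin{thebibliography}{99}\small

\bibitem{lai} W.~Lai et al. Dual-IMU state estimation for relative localization of two mobile agents. arXiv:2402.18394, 2024.

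\bibitem{martinelli19} A.~Martinelli, A.~Oliva and B.~Mourrain. Cooperative visual-inertial sensor fusion: the analytic solution. \emph{IEEE Robotics and Automation Letters}, 4(2), 2019.

\bibitem{martinelli14} A.~Martinelli. Closed-form solution of visual-inertial structure from motion. \emph{International Journal of Computer Vision}, 106:138--152, 2014.

\bibitem{wang} Y.~Wang et al. Certifiable mutual localization and trajectory planning for bearing-based robot swarm. arXiv:2401.07784, 2024.

\bibitem{de} Q.~De, A.~Zhuang, Y.~Zhang, Z.~Qian and D.~Zou. A closed-form 4-DoF inter-robot pose estimator using bearing-only measurements. arXiv:2606.26616, 2026.

\bibitem{bouazza} T.~Bouazza, A.~Melis, S.~Berkane, R.~Mahony and T.~Hamel. Vision-aided relative state estimation for approach and landing on a moving platform with inertial measurements. \emph{IFAC World Congress}, 2026. arXiv:2512.19245.

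\bibitem{melis} A.~Melis, T.~Bouazza, S.~Berkane and T.~Hamel. Relative pose-velocity estimation using dual IMU measurements and relative position sensing. arXiv:2605.13031, 2026.

\bibitem{batista} P.~Batista, C.~Silvestre and P.~Oliveira. A GES attitude observer with single vector observations. \emph{Automatica}, 48(2):388--395, 2012.

\bibitem{berkane} S.~Berkane. Uniform observability criteria for linear time-varying systems. arXiv:2610.34581, 2026.

\bibitem{friedland} B.~Friedland. Treatment of bias in recursive filtering. \emph{IEEE Transactions on Automatic Control}, 14(4):359--367, 1969.

\bibitem{zhang} Q.~Zhang. Adaptive observer for multiple-input-multiple-output (MIMO) linear time-varying systems. \emph{IEEE Transactions on Automatic Control}, 47(3):525--529, 2002.

\bibitem{lasserre} J.~B.~Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM Journal on Optimization}, 11(3):796--817, 2001.

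\bibitem{briales} J.~Briales and J.~Gonzalez-Jimenez. Convex global 3D registration with Lagrangian duality. \emph{IEEE Conference on Computer Vision and Pattern Recognition}, 2017.

\bibitem{sturm} J.~F.~Sturm and S.~Zhang. On cones of nonnegative quadratic functions. \emph{Mathematics of Operations Research}, 28(2):246--267, 2003.

\bibitem{hamel} T.~Hamel and C.~Samson. Position estimation from direction or range measurements. \emph{Automatica}, 82:137--144, 2017.

\bibitem{bhat} S.~P.~Bhat and D.~S.~Bernstein. A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. \emph{Systems \& Control Letters}, 39(1):63--70, 2000.

\end{thebibliography}

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:riccati}]
First let $\bm d(s)=\bm d_0+(s-t)\bm d_1$. For every integer $n\ge0$, condition \eqref{eq:PE} gives
\[
\|\pi_{\yI}\bm d\|_{t+n\delta,\delta}\ge\sqrt\mu\,\|\bm d_0+n\delta\bm d_1\|-\delta^{3/2}\|\bm d_1\| .
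\]
Adding the inequalities for $0$ and $n$ yields
$2\|\pi_{\yI}\bm d\|_{t,(n+1)\delta}\ge(n\delta\sqrt\mu-2\delta^{3/2})\|\bm d_1\|$.
Fix $n>2\sqrt{\delta/\mu}$ and put $\tau_0=(n+1)\delta$. This bounds $\bm d_1$, and the inequality for $0$ then bounds $\bm d_0$. A general curve differs from its tangent at $t$ by at most $\frac12\tau_0^2\esssup\|\ddot{\bm d}\|$ on $[t,t+\tau_0]$. This proves \eqref{eq:uo}.

Multiplying both blocks of $\bm z$ by $Q_B$ turns $\dot{\bm z}=A\bm z$ into $\ddot{\bm d}=0$. Hence $(A,C)$ is uniformly observable. Its Gramian over a window of length $\tau_0$ changes by $O(\Delta)$ when $(A,C)$ is replaced by $(A_m,C_m)$. So these pairs are uniformly observable, with common constants, for $\Delta\le\Delta_0$.

The same change of variables, with the rotation obtained by integrating the received angular velocity, shows that the transition matrix $\Phi$ of $A_m$ satisfies $\|\Phi(s,t)\|\le c(1+|s-t|)$ for all $s,t$. The equation for $P^{-1}$ is linear, and its solution is
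\begin{equation}\label{eq:Pinv}
P(t)^{-1}=e^{-\lambda(t-t_0)}\Phi(t_0,t)^\top P_0^{-1}\Phi(t_0,t)+\int_{t_0}^te^{-\lambda(t-s)}\Phi(s,t)^\top C_m^\top C_m\Phi(s,t)\,ds .
\end{equation}
This matrix is bounded above. It is uniformly positive definite, by the first term if $t\le t_0+\tau_0$ and by the integral over $[t-\tau_0,t]$ otherwise. Thus $P$, $P^{-1}$ and $K$ are bounded.

Along $\dot{\bm z}=(A_m-KC_m)\bm z$, the function $V=\bm z^\top P^{-1}\bm z$ satisfies $\dot V=-\lambda V-\|C_m\bm z\|^2$. The transition matrix of $A_m-KC_m$ from $s$ to $t\ge s$ is therefore $O(e^{-\lambda(t-s)/2})$. The matrix $N_1$ starts at zero and is driven by the last nine columns of $B_m$, which are bounded. The term $-NF_m$ only contributes an orthogonal factor on the right. Hence $N_1$ is bounded. Finally,
\[
\dot{\eps}=(A_m-KC_m)\eps+(A_m-A-KC_m)\bm x+(B_m-B)\bm\theta+N(F-F_m)\bm\theta .
\]
The last term involves only $N_1$. By \eqref{eq:noise} the forcing is $O(\Delta)$, which proves \eqref{eq:eps}.
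\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diss}]
The right-hand side of \eqref{eq:Pinv} is positive definite without any excitation, so $P$ and $N$ exist for all time. The vector field in \eqref{eq:stage2} is Lipschitz in $\hat Z$, with a constant that is locally bounded in time. For frozen angular velocities, the flow of $\dot Y=[F_m,Y]$ preserves the set of matrices $\bm\theta(R')\bm\theta(R')^\top$, and hence its affine hull. The vector field is therefore tangent to $\mathcal Z$, and $\hat Z$ exists in $\mathcal Z$ for all time.

We have $\dot{\tilde Z}=[F_m,\tilde Z]+[F_m-F,Z]-k\nabla J_t(\hat Z)$. The first term is orthogonal to $\tilde Z$, and the second is $O(\Delta)$. By convexity, $\langle\nabla J_t(\hat Z),\tilde Z\rangle\ge J_t(\hat Z)-J_t(Z)$. Moreover $Z_-=0$, $H_mZ=O(\Delta)$, and
\[
C_mNZ=C_m(\bm x+\eps)\bm\theta^\top,\qquad Z\bm\rho=\big(\bm\nu_m^\top(\bm x+\eps)\big)\bm\theta .
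\]
Since $r\bm\theta\in\mathcal L$, \eqref{eq:noise} gives $J_t(Z)\le c(\|\eps\|+\Delta)^2$. This proves \eqref{eq:diss}. The absolute values of the eigenvalues of $\hat Z$ sum to $4+2\tr\hat Z_-$, which proves \eqref{eq:coer}.

For the last statement, let $\Delta=0$ and let $(R',\bm x')$ be the candidate that starts at the initial guess, with misfit $\mathcal M$. Put $\bm\theta'=\bm\theta(R')$, $Z'=\bm\theta'\bm\theta'^\top$ and $\eps'=N\bm\theta'-\bm x'$. In this paragraph, constants may depend on the horizon $\tau$. On $[t_0,t_0+\tau]$, the first term of \eqref{eq:Pinv} bounds $K$, and hence $N_1$. Since
\[
\dot{\eps}'=(A-KC)\eps'-KC\bm x',\qquad \eps'(t_0)=0,\qquad \|C\bm x'\|\le\mathcal M,
\]
we have $\|\eps'\|\le c\|\mathcal M\|_{t_0,\tau}$ on this interval. The computation above, with $Z'$ in place of $Z$, gives
\[
\tfrac{d}{dt}\|\hat Z-Z'\|^2\le2kJ_t(Z')\le c(\|\eps'\|+\mathcal M)^2,\qquad \hat Z(t_0)=Z'(t_0).
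\]
Thus $\|\hat Z-Z'\|\le c\|\mathcal M\|_{t_0,\tau}$. We conclude from $\|\hat R-R'\|\le2\|\bar R-R'\|$ and $\hat{\bm x}-\bm x'=\eps'+N_1\vect(\bar R-R')$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
\emph{Step 1: inertial coordinates.} Define $G(t)\in\R^{10\times10}$ by
\[
G\,(\vartheta_0,\vect M)=\big(\vartheta_0,\ \vect(\vartheta_0I_3-Q_BM^\top Q_T^\top)\big).
\]
Both $G$ and $G^{-1}$ are bounded, $G\bm\theta=\bm e_0$, and $\bm e_0^\top G=\bm e_0^\top$. Along $\dot{\bm\vartheta}=F\bm\vartheta$, both $\vartheta_0$ and $Q_TMQ_B^\top$ are constant, so $\dot G=-GF$. For a solution of \eqref{eq:lift}, the matrix
\[
GZ'G^\top=\begin{bmatrix}1&\bm m^\top\\ \bm m&S\end{bmatrix}
\]
is therefore constant. Since $GZG^\top=\bm e_0\bm e_0^\top$, we have $\|Z'-Z\|\le c(\|\bm m\|+\|S\|)$.

For a fixed $\bm\ell\in\R^{10}$, define a constant matrix $X_{\bm\ell}$ and a curve $\bm d_{\bm\ell}$ by
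\[
\vect X_{\bm\ell}=[\,\bm m\ \ S\,]\,\bm\ell,\qquad \bm d_{\bm\ell}=[\,Q_B\ \ 0_{3,3}\,]\,EG^\top\bm\ell .
\]
The vectors $\bm z=EG^\top\bm\ell$ and $\bm\vartheta=Z'G^\top\bm\ell=(\vartheta_0,\vect M)$ satisfy $\dot{\bm z}=A\bm z+\bar B\bm\vartheta$. Here $\bar B\bm\vartheta=(0,-(M-\vartheta_0R)^\top\bm a_T)$ and $X_{\bm\ell}=-Q_B(M-\vartheta_0R)^\top Q_T^\top$. It follows that $\ddot{\bm d}_{\bm\ell}=X_{\bm\ell}\bm f$, $\pi_{\yI}\bm d_{\bm\ell}=Q_BC\bm z$ and $\chi X_{\bm\ell}\nI=-Q_BH\bm\vartheta$. Writing $\mathcal R=\mathcal R(E,Z')$, we obtain
\begin{equation}\label{eq:k1}
\ddot{\bm d}_{\bm\ell}=X_{\bm\ell}\bm f,\qquad
\|\pi_{\yI}\bm d_{\bm\ell}\|+\chi\|X_{\bm\ell}\nI\|\le c\|\bm\ell\|\mathcal R,\qquad
S\succeq-c\mathcal R\,I_9 .
\end{equation}
Write $X_0=X_{\bm e_0}$, so that $\vect X_0=\bm m$, and let $\bm\iota=(0,\vect I_3)$. The vector $G^\top\bm\iota=(3,-\vect R)$ has a nonnegative inner product with every element of $\mathcal L$. Its inner product with $E^\top\bm\nu+rZ'\bm e_0$ equals $\yI^\top\bm d_{\bm\iota}+r\tr X_0$. Hence
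\begin{equation}\label{eq:k2}
\big[r\tr X_0+\yI^\top\bm d_{\bm\iota}\big]_-\le c(1+r)\mathcal R .
\end{equation}

\emph{Step 2: two identities.} If $Z'=\bm\theta(R')\bm\theta(R')^\top$, then $\bm m=\vect X$ and $S=\bm m\bm m^\top$, with $I_3-X\in\SO(3)$. Such a matrix $X$ satisfies
\[
X+X^\top=X^\top X,\qquad \psi(X):=\|X\|^2+\tr(X^2)-(\tr X)^2=0 .
\]
The second identity follows from \eqref{eq:chord}, because $\psi(U_{\bm u,\phi})=2+2\cos2\phi-4\cos^2\phi=0$. Both identities are homogeneous linear equations in $(\bm m,S)$ with constant coefficients. They therefore hold for all pairs $(\bm m,S)$ that come from $\mathcal Z$, for multiples of these pairs, and for limits of such multiples. When $S=\sum_l\vect Y_l\,(\vect Y_l)^\top$, they read
\begin{equation}\label{eq:k3}
X_0+X_0^\top=\sum_lY_l^\top Y_l,\qquad \sum_l\psi(Y_l)=0 .
\end{equation}

\emph{Step 3: the invisible errors.} Suppose that the lemma is false. For each $n\ge1$ there are then a time $t_n$ and a solution with $\|Z'(t_n)-Z(t_n)\|>n\|\mathcal R\|_{t_n,n}$. Divide its quantities $\bm m,S,X_{\bm\ell},\bm d_{\bm\ell},\mathcal R$ by $\|\bm m\|+\|S\|$, and mark the results with a superscript $n$. Relations \eqref{eq:k1} and \eqref{eq:k2} are homogeneous and remain valid.

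Call a sequence of functions $g_n$ \emph{negligible} if $\|g_n\|_{t_n,\tau}\to0$ for every fixed $\tau$. The sequence $\mathcal R^n$ is negligible. Pass to a subsequence along which
\[
(\bm m^n,S^n)\to(\bm m,S)\ne0,\qquad \int_{t_n}^{t_n+\delta}\chi\,\nI\nI^\top ds\to\Gamma .
\]
Here $\delta$ is large enough to serve in \eqref{eq:E} and, if it applies, in Assumption~\ref{as:axis}(b). From now on, $\bm m$, $S$ and $X_{\bm\ell}$ denote the limits. By \eqref{eq:k1}, $S\succeq0$. We can thus write $S=\sum_l\vect Y_l\,(\vect Y_l)^\top$ with each $\vect Y_l$ in the range of $S$, and \eqref{eq:k3} holds.

Let $\mathcal K$ be the set of $X\in\R^{3\times3}$ for which there are curves $\bm d_n$ with $\ddot{\bm d}_n=X\bm f$ such that $\|\pi_{\yI}\bm d_n\|+\chi\|X\nI\|$ is negligible. It is a linear space. Since $\bm f$ is bounded and $X^n_{\bm\ell}\to X_{\bm\ell}$, the curve $\bm d^n_{\bm\ell}$ differs negligibly from the curve with acceleration $X_{\bm\ell}\bm f$ and the same position and velocity at $t_n$. By \eqref{eq:k1}, every $X_{\bm\ell}$ belongs to $\mathcal K$. In particular, $X_0$ and all the $Y_l$ do.

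\emph{Step 4: a common axis.} We show that some $\bm u\in\mathcal U$ satisfies $X\bm u=0$ for all $X\in\mathcal K$.

Suppose that $\bm v_T$ is bounded, and take $X\in\mathcal K$ with its curves $\bm d_n$. By \eqref{eq:uo}, $\limsup_n\|\dot{\bm d}_n(t_n+\tau)\|\le c\|X\|$ for every $\tau\ge0$, with $c$ independent of $\tau$. On the other hand,
\[
\dot{\bm d}_n(t_n+\tau)-\dot{\bm d}_n(t_n)=X\big(\bm v_T(t_n+\tau)-\bm v_T(t_n)\big)-g\tau X\bm e_3 .
\]
So $g\tau\|X\bm e_3\|\le c\|X\|$ for all $\tau$, and $X\bm e_3=0$.

Otherwise Assumption~\ref{as:axis}(b) holds, so $\tr\Gamma>0$. Every $X\in\mathcal K$ satisfies $\tr(X\Gamma X^\top)=0$. Any unit vector $\bm u$ in the range of $\Gamma$ will then do.

\emph{Step 5: reduction to one direction.} Take an orthonormal basis whose third vector is $\bm u$. If $X\bm u=0$, then in this basis
\[
\psi(X)=(X_{11}-X_{22})^2+(X_{12}+X_{21})^2+X_{31}^2+X_{32}^2 .
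\]
Thus $\psi\ge0$ on $\mathcal K$, and its zeros there lie in the plane $\mathcal V=\operatorname{span}(\pi_{\bm u},\bm u^\times)$. The second identity in \eqref{eq:k3} forces $Y_l\in\mathcal V$ for all $l$. The first identity then becomes
\[
X_0+X_0^\top=\sigma\pi_{\bm u},\qquad \sigma:=\tfrac12\tr S .
\]
As $X_0\bm u=0$, the skew-symmetric part of $X_0$ also annihilates $\bm u$. Hence $X_0\in\mathcal V$.

The space $\mathcal K\cap\mathcal V$ is nonzero, because $(\bm m,S)\ne0$. It does not contain $\bm u^\times=U_{\bm u,\pi/2}$, since that would contradict \eqref{eq:E} at $\phi=\pi/2$, where the third term vanishes. (Note that $\|U_{\bm u,\phi}\nI\|=\|\pi_{\bm u}\nI\|$.) So $\mathcal K\cap\mathcal V$ is a line, spanned by some $U=U_{\bm u,\phi}$ with $\cos\phi\ne0$. From $\|U\|^2=2$ and $U+U^\top=2\cos\phi\,\pi_{\bm u}$, we get
\[
S=\sigma\vect U\,(\vect U)^\top,\qquad X_0=\frac{\sigma}{2\cos\phi}\,U .
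\]
Consequently $\sigma>0$, $\tr X_0=\sigma$, and $X_{\bm\iota}=2\sigma\cos\phi\,U$.

\emph{Step 6: the sign of the range.} Let $\sigma_n=\tr X_0^n$, which tends to $\sigma>0$. For large $n$, let $\bm\gamma_n$ be the curve with $\ddot{\bm\gamma}_n=U\bm f$ that has the same position and velocity at $t_n$ as $\bm d^n_{\bm\iota}/(2\sigma_n\cos\phi)$. These two curves differ negligibly. By \eqref{eq:k1}, \eqref{eq:k2} and $U\in\mathcal K$, the three sequences
\[
\chi\|\pi_{\bm u}\nI\|,\qquad \|\pi_{\yI}\bm\gamma_n\|,\qquad \frac{[r+2\cos\phi\;\yI^\top\bm\gamma_n]_-}{1+r}
\]
are negligible. By \eqref{eq:uo}, $\|\bm\gamma_n\|\le c$ on $[t_n,t_n+\delta]$ for large $n$. On this interval the last numerator vanishes wherever $r>2c$, so the denominator can be discarded. The integral in \eqref{eq:E}, taken for $t_n,\bm u,\phi,\bm\gamma_n$, therefore tends to zero. This is a contradiction.
\end{proof}

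\begin{proof}[Proof of Lemma~\ref{lem:nec}]
For a candidate $(R',\bm x')$, put $X=I_3-Q_BR'^\top Q_T^\top$ and $\bm d=Q_B(\bm\xi'-\bm\xi)$. Candidates correspond exactly to the pairs $(X,\bm d)$ with $X$ constant, $I_3-X\in\SO(3)$ and $\ddot{\bm d}=X\bm f$. The distance $D$ to the true state and the misfit are given by
\[
D^2=\|X\|^2+\|\bm d\|^2+\|\dot{\bm d}\|^2,\qquad
\mathcal M^2=\chi\|X\nI\|^2+\|\pi_{\yI}\bm d\|^2+[r+\yI^\top\bm d]_-^2 .
\]
Integrating backwards gives $D(t)\le c(1+\delta^2)D(t+\delta)$ for all $\delta>0$. Start the observer at time $t$ with the candidate's state as its guess. Its two properties give
$D(t+\delta)\le ce^{-\alpha\delta}D(t)+L_\delta\|\mathcal M\|_{t,\delta}$.
Since $(1+\delta^2)e^{-\alpha\delta}\to0$, we can fix $\delta$ and $\mu_0>0$ such that
\begin{equation}\label{eq:dist}
\|\mathcal M\|_{t,\delta}^2\ge\mu_0D(t)^2\qquad\text{for all $t\ge0$ and all candidates.}
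\end{equation}
Take $X=0$ and a constant $\bm d$ whose norm is less than the minimum of $r$ on the window. Then \eqref{eq:dist} gives \eqref{eq:PE}.

Now take $\bm u\in\Sp^2$, $\phi\in\R$ and $\ddot{\bm\gamma}=U_{\bm u,\phi}\bm f$. Let $\mathcal I_1$ be the integral of the first two terms in \eqref{eq:E}, and $\mathcal I_2$ that of the third. By \eqref{eq:chord}, $(X,\bm d)=2\cos\phi\,(U_{\bm u,\phi},\bm\gamma)$ is a candidate, with $\|X\|^2=8\cos^2\phi$. So \eqref{eq:dist} gives
\begin{equation}\label{eq:I}
4\cos^2\phi\;\mathcal I_1+\mathcal I_2\ge8\mu_0\cos^2\phi .
\end{equation}
Keep $t$, $\bm u$, $\bm\gamma(t)$ and $\dot{\bm\gamma}(t)$ fixed, and vary $\phi$. Since $r$ has a positive minimum on the window, $\mathcal I_2=0$ when $|\cos\phi|$ is small enough. By \eqref{eq:I} and continuity, $\mathcal I_1\ge2\mu_0$ when $\cos\phi=0$.

The function $\mathcal I_1^{1/2}$ is Lipschitz in $\phi$, with a constant that depends only on $\delta$ and the bound on $\bm f$. Hence there is $\epsilon_0>0$, independent of the quantities just fixed, such that $\mathcal I_1\ge\mu_0$ whenever $|\cos\phi|\le\epsilon_0$. If $|\cos\phi|>\epsilon_0$, then \eqref{eq:I} gives $\mathcal I_1+\mathcal I_2\ge2\mu_0\epsilon_0^2$. This proves \eqref{eq:E}.
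\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:image}]
Here $\mathcal U=\{\bm e_3\}$, and the first terms of \eqref{eq:E} and \eqref{eq:image} agree. The curves in \eqref{eq:E} are those with horizontal part $e^{i\phi}(q-b_0-b_1s)$ and affine height $-\bm e_3^\top\bm\gamma$. For $\sigma\in\R$, put $\kappa=\sigma e^{-i\phi}$ and $\bm\zeta=\bm\gamma-\sigma\bm p/h$. The horizontal part of $\bm\zeta$ is $e^{i\phi}(q-\kappa w-b_0-b_1s)$, and
\begin{equation}\label{eq:zeta}
\pi_{\yI}\bm\gamma=\pi_{\yI}\bm\zeta,\qquad
r+2\cos\phi\;\yI^\top\bm\gamma=\frac rh\,(h+2\re\kappa)+2\cos\phi\;\yI^\top\bm\zeta ,
\end{equation}
where $1\le r/h\le c$.

Suppose that \eqref{eq:E} holds. Given $\kappa,b_0,b_1$, write $\kappa=\sigma e^{-i\phi}$ and take the corresponding curve $\bm\gamma$ of constant height $\sigma$. Then $\bm\zeta$ is horizontal. By \eqref{eq:zeta}, the integrand of \eqref{eq:E} is at most $c$ times that of \eqref{eq:image}. So \eqref{eq:image} holds.

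Suppose that \eqref{eq:E} fails. For each $n$ there are $t_n,\phi_n,\bm\gamma_n$ for which its integral over $[t_n,t_n+n+\tau_0]$ is less than $1/n$. By \eqref{eq:uo}, $\|\bm\gamma_n\|\le c$ on $[t_n,t_n+n]$. The height $h_n$ of $\bm\gamma_n$ is affine, so its slope is $O(1/n)$. The vector $\bm\gamma_n-h_n\bm p/h$ is horizontal, and $\|\pi_{\yI}\bm z\|\ge(h/r)\|\bm z\|$ for every horizontal $\bm z$. Hence $\|\bm\gamma_n-h_n\bm p/h\|\le c\|\pi_{\yI}\bm\gamma_n\|$. Taking $\sigma_n=h_n(t_n)$, we obtain $\|\bm\zeta_n\|_{t_n,\delta}\to0$ for every fixed $\delta$. By \eqref{eq:zeta}, the integral in \eqref{eq:image} at $t_n$, with $\kappa_n=\sigma_ne^{-i\phi_n}$ and the coefficients $b_0,b_1$ of $\bm\gamma_n$, tends to zero for every $\delta$. So \eqref{eq:image} fails.
\end{proof}

\end{document}
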